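# Path Loss Determines the Regret of Small Cell Power Assignment in Large Networks with Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the transmit powers of $K$ small base stations (SBSs) is a bandit problem with exponentially many arms, in which every station interferes with every user. We show that its per-cell regret need not grow with $K$. We assume independent log-normal shadowing on all links, a fixed noise floor, known and separated SBS positions in $D$ dimensions, and a known upper bound on the channel gains with path-loss exponent $\alpha$. Each cell returns one coverage bit and one leakage bit per slot, independently of the other cells. For $\alpha>D$, we give an algorithm whose per-cell regret over $T$ slots, including switching costs, is at most $T^{\alpha/(2\alpha-D)+o(1)}$, uniformly in $K$ and in the number of power levels. The exponent is optimal on sufficiently large grids, even when users report exact SINR values. For $\alpha\le D$, the worst-case regret on sufficiently large grids is linear. The algorithm uses a correlated Gaussian prior that is derived from the propagation model. We also show that the upper bound fails without shadowing, and when only the network average of the reports is observed. The guarantees are statistical: the algorithm is not computationally efficient.

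## I. Introduction

The pilot power of a closed-access SBS must be high enough to cover indoor users and low enough to spare macro users outside. The right compromise depends on walls, user locations and the powers of all other stations. Most of this is unknown at installation, and surveys become impractical as networks grow.

Wang and Shen [1] proposed to learn the powers from one-bit coverage reports. Building on [2], [3], they place a correlated Gaussian prior on the performance of the power settings and control switching through block allocation. Their simulations show a large benefit from correlation. However, their regret bound is a sum over all suboptimal settings, of which there are about $n^K$ for $n$ power levels. Their remedy for large $K$, clustering the settings, has no guarantee. This leaves a basic question: is the correlation created by radio propagation strong enough to make a large network learnable?

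Work on bandits with network interference does not settle this. Agarwal et al. [4] and Jamshidi et al. [5] let each reward depend arbitrarily on a bounded neighborhood. For maximum degree $\Delta$, the bound of [5] is $\tilde O(\sqrt{n^{\Delta+1}T})$ per unit. Radio interference has unbounded range. Cutting it off after $\Delta$ neighbors leaves an error that decays only polynomially in $\Delta$, so this route gives no better than $T/\mathrm{polylog}(T)$. Wang et al. [6] obtain the near-optimal rate $\tilde O(\sqrt{\Delta T})$ per unit for known neighborhoods, but require sparse linear rewards. Jia et al. [7] allow spatially decaying interference, but compete only with assignments that give all units the same arm. Gaussian process methods for power control [8] and for factored objectives [9] start from a postulated kernel.

In this paper, we answer the question for the SINR model of [1] with independent log-normal shadowing. The controller knows the SBS positions and a power-law upper bound on the gains, and it keeps the reports of different cells separate. For $\alpha>D$, the minimax per-cell regret, in the worst case over network sizes, is

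$$
T^{\beta+o(1)},\qquad \beta=\frac{\alpha}{2\alpha-D}.
$$

For $\alpha\le D$ it is linear in $T$. For example, a planar network with $\alpha=4$ has exponent $2/3$. The outdoor exponent $3.76$ used in [1] gives about $0.68$, while its indoor exponent $2$ lies exactly at the planar threshold. We know of no earlier bound for this model that is uniform in $K$ and has an exponent below one.

The proof shows that shadowing makes each cell's performance analytic in the powers, and that path loss bounds its interactions of every order. Our tools for this come from polynomial approximation of parametric equations [10] and from product and order dependent weights [11]. The algorithm builds on information gain [12], batched elimination [13] and block allocation [14]. The main new steps are the interaction bound for the exact coverage event, and a design that controls an average of truncated variances over cells. The design avoids any loss in $K$ while switching rarely.

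Section II gives the model, Section III the algorithm, and Section IV the regret bounds. Section V splits the algorithm among local controllers, and Section VI concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Network Model

There are $K$ SBSs at known positions $z_1,\dots,z_K\in\mathbb R^D$, with pairwise distances at least one, and finitely many macro base stations (MBSs). We normalize the noise power and the largest SBS power to one. In each slot, the controller chooses $p$ from a nonempty compact set $\mathcal X\subseteq[p_0,1]^K$, where $0<p_0<1$. This allows discrete levels, continuous levels, and the constraints on neighboring powers used in [1]. MBS powers are absorbed into the gains, so $p_i=1$ for an MBS.

In each slot, one indoor user and one outdoor user report from each cell $k$. A user draws a nonnegative gain vector $g$, indexed by all stations, from a fixed unknown distribution. The distribution depends on the cell and on the type of report. It accounts for the user's location, walls and fast fading. The received powers and SINRs are

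$$
x_i=p_ig_i\xi_i,\qquad \mathsf{SINR}_i=\frac{x_i}{1+\sum_{j\ne i}x_j},\qquad \xi_i=e^{\sigma Z_i}.
$$

Here the $Z_i$ are independent standard Gaussians, independent of $g$, and $\sigma>0$. All draws are independent across reports and slots.

Fix a threshold $\theta>0$. As in [1], an indoor user is *covered* if its largest SBS SINR exceeds $\theta$. An outdoor user suffers *leakage* if its largest MBS SINR is below $\theta$.

We make one assumption on the gains. For both reports of cell $k$ and every set $S$ of stations,

$$
\mathbb E\prod_{i\in S}g_i\le\prod_{i\in S}w_{ki}. \tag{1}
$$

For an SBS $i$, we set $w_{ki}=A(1+\|z_k-z_i\|)^{-\alpha}$, with $A,\alpha>0$. For the MBSs, the $w_{ki}$ are any nonnegative numbers with sum at most $A$.

Condition (1) holds, for instance, if $g_i\le w_{ki}h_i$ with independent unit-mean fading factors $h_i$. It is only an upper bound, so walls may attenuate the links in any pattern.

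### B. Problem Formulation

For a weight $\omega\in(0,1)$, the performance of cell $k$ in slot $t$ is

$$
r_k(t)=\omega\,\mathbf 1\{\text{covered}\}-(1-\omega)\,\mathbf 1\{\text{leakage}\}.
$$

Let $f_k(p)\in[\omega-1,\omega]$ be its mean, and let $f=K^{-1}\sum_k f_k$. Thus $f$ is the mean of the performance indication function (PIF) of [1]. The controller observes both bits from every cell.

Changing one power by $x$ costs $\mathsf{sc}(x)\in[0,\mathsf{sc}_{\max}]$, with $\mathsf{sc}(0)=0$. The per-cell regret is

$$
R_T=T\max_{p\in\mathcal X}f(p)-\mathbb E\sum_{t=1}^Tf(p(t))
+\frac1K\,\mathbb E\sum_{t=2}^T\sum_{i=1}^K\mathsf{sc}\big(|p_i(t)-p_i(t-1)|\big).
$$

The controller knows $T\ge3$ and the parameters $D,\alpha,A,\sigma,\theta,\omega,p_0,\mathsf{sc}_{\max}$. Positive constants $c,C$ depend only on these eight parameters and may change from line to line. We write $a=\alpha/D$, so that $\beta=a/(2a-1)$.

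## III. Power Assignment Based on Path-Loss Correlation

Throughout this section, $\alpha>D$.

### A. Correlation Structure

Put $y_i=(2p_i-1-p_0)/(1-p_0)\in[-1,1]$. For $\nu\in\mathbb N_0^K$, let

$$
\psi_\nu(p)=\prod_i\cos(\nu_i\arccos y_i)
$$

be the product Chebyshev polynomial. Write $|\nu|=\sum_i\nu_i$, and let $c_{k\nu}$ be the coefficient of $\psi_\nu$ in $f_k$. Empty products equal one.

**Lemma 1.** There are constants $B\ge1$ and $\rho>1$ such that, whenever $\nu$ has support $S$ of size $s$,

$$
|c_{k\nu}|\le b_{k\nu}:=B\rho^{-|\nu|}\prod_{i\in S}(Bs\,w_{ki}). \tag{2}
$$

*Proof.* See Appendix A.

An interaction among several stations is therefore controlled by the product of their path gains. The next lemma shows that the factor $s^s$ in (2) does not destroy summability.

**Lemma 2.** Let $\delta_0=(1-1/a)/2$, $0<\delta\le\delta_0$ and $q=1/a+\delta$. For all cells $k$ and SBSs $i$,

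$$
\sum_\nu b_{k\nu}^q\le M:=\exp\big(C\delta^{-a/(a-1)}\big), \tag{3}
$$

$$
\sum_\nu(1+|\nu|^2)\,b_{k\nu}\le C,\qquad \sum_{\nu:\,\nu_i>0}b_{k\nu}\le Cw_{ki}. \tag{4}
$$

*Proof.* See Appendix B.

Since $f_k$ is continuous, it equals its absolutely convergent series $\sum_\nu c_{k\nu}\psi_\nu$.

### B. The Correlated Prior

Take $\delta=\delta_0(\log T)^{\beta-1}$, with $q$ and $M$ as in Lemma 2, and define

$$
\kappa=\frac q{2-q},\qquad \Gamma=\frac{M(MT)^\kappa}{\kappa},\qquad L=\left\lceil\sqrt{T/\Gamma}\right\rceil .
$$

Cell $k$ is assigned a zero-mean Gaussian prior with covariance

$$
\Sigma_k(p,p')=\sum_\nu\lambda_{k\nu}\psi_\nu(p)\psi_\nu(p'),\qquad \lambda_{k\nu}=Mb_{k\nu}^{2-q}.
$$

Suppose that settings $p^1,\dots,p^N$ have produced the vector $\mathbf r_k$ of observations. Let $G_k=[\Sigma_k(p^t,p^{t'})]_{t,t'}$ and $\mathbf s_k(p)=[\Sigma_k(p,p^t)]_t$. The posterior mean and variance, for unit noise variance, are

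$$
\hat\mu_k(p)=\mathbf s_k(p)^\top(I+G_k)^{-1}\mathbf r_k,
$$

$$
v_k(p)=\Sigma_k(p,p)-\mathbf s_k(p)^\top(I+G_k)^{-1}\mathbf s_k(p).
$$

The prior serves only to define the algorithm. Our bounds hold for every fixed environment satisfying (1).

### C. The Algorithm with Switching Cost

**Algorithm 1: Path-Loss Correlated Power Assignment (PCPA)**

*Initialize.* Partition $(0,1]^K$ into cubes of side $1/T$. Let $\mathcal X_1$ contain one point of $\mathcal X$ from each cube that meets $\mathcal X$. Set $\Lambda=\log(2T|\mathcal X_1|)/(2K)$.

*For phases $\ell=1,2,\dots$, stopping after slot $T$:*

1. Reset each cell's posterior to its prior.
2. Repeat the following $2^\ell$ times. Choose $p\in\mathcal X_\ell$ to maximize
$$U(p)=\frac1K\sum_k\min\{1,Lv_k(p)\},$$
hold it for $L$ slots, and update the posteriors.
3. For $p\in\mathcal X_\ell$, compute
$$\hat f(p)=\frac1K\sum_k\hat\mu_k(p)\,\mathbf 1\{Lv_k(p)\le1\}.$$
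4. Set $u_\ell=2\Gamma/2^\ell$ and $e_\ell=u_\ell+(2+\sqrt\Lambda)\sqrt{u_\ell/L}$. Retain
$$\mathcal X_{\ell+1}=\Big\{p\in\mathcal X_\ell:\hat f(p)\ge\max_{\mathcal X_\ell}\hat f-2e_\ell\Big\}.$$

The variances do not depend on the observations, so all settings of a phase are determined when it begins. The errors of different cells are then conditionally independent. Averaging them gains a factor $\sqrt K$, which pays for a union bound over exponentially many settings.

Long blocks can leave some cells poorly estimated at a given setting. Step 3 omits those cells, and Step 2 ensures that they are few.

## IV. Performance Analysis

### A. Upper Bound Analysis

**Theorem 3.** Let $\alpha>D$. For every $K$, every deployment and feasible set as in Section II, and every environment satisfying (1), PCPA achieves

$$
R_T\le T^{\beta}\exp\big(C(\log T)^{\beta}\big),\qquad\beta=\frac{\alpha}{2\alpha-D}<1.
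$$

The same bound holds for the number of slots in which the setting changes.

*Proof.* See Appendix C.

In particular, the average loss falls below $\varepsilon$ within $\varepsilon^{-(2\alpha-D)/(\alpha-D)-o(1)}$ slots, however large the network is.

### B. Lower Bound Analysis

A *grid network* has SBS positions $\{1,\dots,N\}^D$, one MBS, and $\mathcal X=\mathcal P^K$ with $\{p_0,1\}\subseteq\mathcal P$.

**Theorem 4.** Consider any policy on a grid network.

1. If $\alpha>D$ and $K\ge2^DT^{D/(2\alpha-D)}$, some environment satisfying (1) has $R_T\ge cT^\beta$.
2. If $\alpha\le D$ and $K\ge2^DT$, some environment satisfying (1) has $R_T\ge cT$.

Both statements hold without switching costs. They also hold if each user reports the exact value of the largest SINR that defines its bit.

*Proof.* See Appendix D.

To see the origin of $\beta$, consider a station that is heard in $m$ cells with gain $m^{-a}$. Its effect remains undetectable until $T\approx m^{2a-1}$, although its total size is $m^{1-a}$. The same balance appears in the linear model of [6]. Theorem 3 shows that the nonlinear interactions of the SINR model cost only a further subpolynomial factor.

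### C. The Roles of Cell-Level Feedback and Shadowing

**Theorem 5.** Consider any policy on a grid network, with any $\alpha>0$.

1. Suppose that only the network PIF $K^{-1}\sum_kr_k(t)$ is observed. If $T\le K/(16\log(K+1))$, some environment satisfying (1) has $R_T\ge cT$.
2. Suppose that all bits are observed, but $\sigma=0$. If $\mathcal P=\{p_0,1\}$, $A>\theta$ and $K\ge2^D\log_2(8T)$, some environment satisfying (1) has $R_T\ge cT/\log T$.

*Proof.* See Appendix E.

The first statement applies to every method that uses the network PIF as its only reward, as the algorithms of [1] do. A linear analogue appears in [6]. The second shows that path loss alone gives no exponent below one.

## V. Reducing Complexity in Large Networks

PCPA searches a set whose size is exponential in $K$. When each SBS chooses its power freely, the shifting technique of [15] removes this dependence.

**Corollary 6.** Let $\alpha>D$ and $\mathcal X=\mathcal P^K$. The SBSs can be divided into groups of size at most $CT^{D/2+D/(2(\alpha-D))}$, each run by a controller that sees only its own group's reports, so that the regret bound of Theorem 3 still holds.

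*Proof.* See Appendix F.

For fixed $T$, the total online computation is then linear in $K$. The work within a group remains exponential in a power of $T$.

## VI. Conclusion

With independent shadowing, a known path-loss bound and cell-level reports, a network of any size can be tuned at a polynomial rate whenever $\alpha>D$. On large grids the optimal regret exponent is $\alpha/(2\alpha-D)$, and exact SINR reports do not improve it.

The constants in our upper bound are large, and they deteriorate as $A$ grows, as $\sigma$ decreases, or as $\alpha$ approaches $D$. We make no claim about performance at practical horizons. We also leave open the optimal rate for small $K$, for unknown SBS positions, and in the absence of a noise floor.

## Appendix A: Proof of Lemma 1

Fix a report of cell $k$. Write $w_i=w_{ki}$, $\tau=\theta/(1+\theta)$ and $\mu=\mathbb E\xi_i=e^{\sigma^2/2}$.

By separation, a ball of radius $r$ about $z_k$ contains at most $(2r+1)^D$ SBSs. The $j$th largest SBS weight therefore satisfies

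$$
w_{(j)}\le2^\alpha Aj^{-a}. \tag{5}
$$

Hence the sum $W$ of the weights of all stations is at most $C$.

**Reduction to intersections.** The event $\mathsf{SINR}_i>\theta$ is the event $x_i>\tau(1+\sum_jx_j)$, and equality has probability zero. Coverage and absence of leakage are thus unions of such events, up to null sets. By inclusion–exclusion, each probability is a signed sum, over distinct nonempty sets $E$ of stations, of

$$
F_E(p)=\mathbb P\Big(x_i>\tau\big(1+\textstyle\sum_jx_j\big)\text{ for all }i\in E\Big).
$$

Fix $E$, and condition on $g$ and $(\xi_i)_{i\notin E}$. We may assume $g_i>0$ for $i\in E$, since otherwise the conditional probability is zero. Put

$$
J=1+\sum_{i\notin E}x_i,\qquad u_i=\log(p_ig_i)-\log J\quad(i\in E).
$$

The conditional probability is

$$
H(u)=\int_\Omega\prod_{i\in E}\varphi_\sigma(t_i-u_i)\,dt,
$$

where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density and

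$$
\Omega=\Big\{t\in\mathbb R^E:e^{t_i}>\tau\big(1+\textstyle\sum_{j\in E}e^{t_j}\big)\text{ for all }i\in E\Big\}.
$$

The function $H$ is entire, and

$$
|\varphi_\sigma(t_i-u_i)|=\varphi_\sigma(t_i-\operatorname{Re}u_i)\,e^{(\operatorname{Im}u_i)^2/(2\sigma^2)}.
$$

On $\Omega$, every $e^{t_i}$ exceeds $\tau$. Markov's inequality now gives

$$
|H(u)|\le\prod_{i\in E}\frac\mu\tau\,e^{\operatorname{Re}u_i}\,e^{(\operatorname{Im}u_i)^2/(2\sigma^2)}. \tag{6}
$$

**Complex powers.** Let $\mathcal E_R$ be the closed Bernstein ellipse with foci $p_0,1$ and parameter $R>1$. It lies in $\{|p|\le1+R/2\}$. Choose $\rho\in(1,2]$ so that $\mathcal E_\rho$ lies in the open right half-plane.

We use the standard coefficient bound [17, Thm. 8.1]: a function holomorphic near $\mathcal E_R$ and bounded by one on it has $j$th Chebyshev coefficient at most $2R^{-j}$ in absolute value.

Fix $\nu$ with support $S$ and $s=|S|$. If $g_i=0$ for some $i\in S\setminus E$, the conditional coefficient vanishes. Otherwise, let $p_i$ range over $\mathcal E_{R_i}$ for $i\in S$, where

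$$
R_i=\rho\quad(i\in S\cap E),\qquad R_i=\max\Big\{\rho,\frac1{4sg_i\xi_i}\Big\}\quad(i\in S\setminus E).
$$

Keep the other powers real.

For $i\in S\setminus E$, either $\operatorname{Re}x_i>0$ or $|x_i|\le1/(2s)$. Hence $\operatorname{Re}J\ge1/2$. For $i\in E$, we have $\operatorname{Re}p_i>0$ and $|p_i|\le2$. With principal logarithms, the $u_i$ are therefore holomorphic, and they satisfy $|\operatorname{Im}u_i|\le\pi$ and $e^{\operatorname{Re}u_i}\le4g_i$. By (6),

$$
|H(u)|\le\prod_{i\in E}B_1g_i,\qquad B_1=\frac{4\mu}{\tau}e^{\pi^2/(2\sigma^2)}.
$$

Apply the coefficient bound in each variable of $S$, and average over the other variables. For $i\in S\setminus E$, we have $R_i^{-\nu_i}\le\rho^{-\nu_i}\,8sg_i\xi_i$. The conditional coefficient is thus at most

$$
2^s\rho^{-|\nu|}\prod_{i\in E}(B_1g_i)\prod_{i\in S\setminus E}(8sg_i\xi_i).
$$

**Averaging and summing.** Take expectations, using (1) for $S\cup E$, and then sum over all sets $E$. The result is at most

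$$
2^s\rho^{-|\nu|}\prod_{i\in S}\big((B_1+8\mu s)w_i\big)\prod_{i\notin S}(1+B_1w_i).
$$

The last product is at most $e^{B_1W}$. Finally, $f_k$ is a convex combination of the coverage and non-leakage probabilities, minus $1-\omega$. So (2) holds for any $B\ge\max\{1+e^{B_1W},\,2(B_1+8\mu)\}$.

The conditional probabilities are continuous in $p$ and bounded by one, so $f_k$ is also continuous. ∎

## Appendix B: Proof of Lemma 2

By (5), the sum of $w_{ki}^q$ over SBSs is at most $C/\delta$. Also,

$$
\sum_{\nu:\,\operatorname{supp}\nu=S}\rho^{-q|\nu|}=(\rho^q-1)^{-s}\le C^s,
\qquad
\sum_{|S|=s}\prod_{i\in S}w_{ki}^q\le\frac{(C/\delta)^s}{s!}.
$$

Since $s^s\le e^ss!$, we obtain

$$
\sum_\nu b_{k\nu}^q\le B\sum_{s\ge0}\frac{(C/\delta)^s}{(s!)^{1-q}}.
$$

For $x>0$ and $0<h\le1$,

$$
\frac{x^s}{(s!)^h}=2^{-s}\left(\frac{(2x)^{s/h}}{s!}\right)^h\le2^{-s}\exp\big((2x)^{1/h}\big).
$$

The sum is therefore at most $2B\exp((C/\delta)^{1/(1-q)})$. Now $1/(1-q)=a/(a-1)+O(\delta)$, and $\delta^{-O(\delta)}$ is bounded. This proves (3).

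Repeat the calculation with $\delta=\delta_0$ and with $\sqrt\rho$ in place of $\rho$. The first part of (4) follows, because $1+|\nu|^2\le C\rho^{|\nu|/2}$ and $\|\cdot\|_1\le\|\cdot\|_q$.

If $\nu_i>0$, let $\nu'$ be obtained by setting that coordinate to zero. Since $s^s\le es(s-1)^{s-1}$,

$$
b_{k\nu}\le eB(1+|\nu'|)\,\rho^{-\nu_i}w_{ki}\,b_{k\nu'}.
$$

Summing over $\nu_i$ and $\nu'$ proves the second part. ∎

## Appendix C: Proof of Theorem 3

For use in Appendix F, Steps 1–4 allow the mean of each observation to differ from $f_k(p(t))$ by at most $T^{-1/2}$.

**Step 1: Information gain.** Define

$$
\phi_k(p)=\big(\sqrt{\lambda_{k\nu}}\,\psi_\nu(p)\big)_\nu,\qquad \vartheta_k=\big(c_{k\nu}/\sqrt{\lambda_{k\nu}}\big)_\nu .
$$

Then $f_k=\langle\vartheta_k,\phi_k\rangle$, and $\|\vartheta_k\|\le1$ by (2) and (3).

For at most $T$ settings $p^t$, let $V_k=I+\sum_t\phi_k(p^t)\phi_k(p^t)^\top$, so that $\det V_k=\det(I+G_k)$. Apply Hadamard's inequality to finite sets of features and pass to the limit. Using $|\psi_\nu|\le1$ and $\log(1+x)\le x^\kappa/\kappa$, we get

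$$
\log\det V_k\le\sum_\nu\log(1+T\lambda_{k\nu})\le\frac{(MT)^\kappa}{\kappa}\sum_\nu b_{k\nu}^q\le\Gamma. \tag{7}
$$

**Step 2: Variances after a phase.** We have $v_k(p)=\phi_k(p)^\top V_k^{-1}\phi_k(p)$. A block at $p$ increases $\log\det V_k$ by

$$
\log(1+Lv_k(p))\ge\tfrac12\min\{1,Lv_k(p)\}.
$$

By (7), the values of $U$ selected during a phase sum to at most $2\Gamma$. Each selected value was a maximum over $\mathcal X_\ell$, and variances only decrease. At the end of a completed phase, therefore,

$$
U(p)\le u_\ell\qquad\text{for all }p\in\mathcal X_\ell. \tag{8}
$$

**Step 3: Estimation error.** Condition on the history before phase $\ell$. Its settings are now fixed, and its observations are independent. Fix $p\in\mathcal X_\ell$, and let $\mathcal I=\{k:Lv_k(p)\le1\}$ at the end of the phase. This set is also fixed by the conditioning. By (8),

$$
\frac{K-|\mathcal I|}K\le u_\ell,\qquad\frac1K\sum_{k\in\mathcal I}v_k(p)\le\frac{u_\ell}L. \tag{9}
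$$

The omitted cells thus contribute an error of at most $u_\ell$.

Put $h_{kt}=\phi_k(p)^\top V_k^{-1}\phi_k(p^t)$. Since $V_k\succeq I$, we have $\sum_th_{kt}^2\le v_k(p)$. Moreover,

$$
\hat\mu_k(p)-f_k(p)=-\phi_k(p)^\top V_k^{-1}\vartheta_k+\sum_th_{kt}\big(r_k(t)-f_k(p^t)\big).
$$

The first term is at most $\sqrt{v_k(p)}$ in absolute value. The permitted errors in the means contribute at most $T^{-1/2}\sum_t|h_{kt}|\le\sqrt{v_k(p)}$. By (9) and Cauchy–Schwarz, these two contributions to the error of $\hat f(p)$ total at most $2\sqrt{u_\ell/L}$.

The remaining error is a sum of independent centered variables. Their ranges have lengths at most $|h_{kt}|/K$, for $k\in\mathcal I$. By (9), the squares of these lengths sum to at most $u_\ell/(KL)$. By Hoeffding's inequality, this error exceeds $\sqrt{\Lambda u_\ell/L}$ in absolute value with probability at most

$$
2e^{-2K\Lambda}=\frac1{T|\mathcal X_1|}.
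$$

Hence, with probability at least $1-(\log_2T)/T$, we have $|\hat f-f|\le e_\ell$ on $\mathcal X_\ell$ in every completed phase.

**Step 4: Summing the losses.** On this event, a best point of $\mathcal X_1$ is never eliminated, and every point of $\mathcal X_{\ell+1}$ is within $4e_\ell$ of it in value. Phase $\ell+1$ therefore loses at most

$$
2^{\ell+1}L\cdot4e_\ell=16\Gamma L+8(2+\sqrt\Lambda)\sqrt{2\Gamma\,2^\ell L}.
$$

The first phase loses at most $2L$. Every completed phase has $2^\ell L\le T$, and the failure event contributes at most $\log_2T$ in expectation.

If $\Gamma\le T$, then $\Gamma L\le2\sqrt{\Gamma T}$. The expected loss against the best point of $\mathcal X_1$ is then at most

$$
C\sqrt{\Gamma T}\,\big(\log T+\sqrt\Lambda\big). \tag{10}
$$

If $\Gamma>T$, (10) is trivial. In both cases, there are at most $T/L\le\sqrt{\Gamma T}$ changes of setting, each costing at most $\mathsf{sc}_{\max}$.

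**Step 5: Parameters.** The degree-$j$ Chebyshev polynomial has derivative at most $j^2$ in absolute value on $[-1,1]$. By (4), $f$ is therefore $C$-Lipschitz in the maximum norm. Replacing $\mathcal X$ by $\mathcal X_1$ costs at most $C$ over the whole horizon.

Since $|\mathcal X_1|\le T^K$, we have $\Lambda\le\log(2T)$. Finally, $1/(2-q)\le\beta+\delta$, so

$$
\sqrt{\Gamma T}=\kappa^{-1/2}(MT)^{1/(2-q)}\le CMT^{\beta+\delta}.
$$

Our choice of $\delta$ makes both $\log M$ and $\delta\log T$ at most $C(\log T)^\beta$. The remaining logarithmic factors are absorbed into the exponential. ∎

## Appendix D: Proof of Theorem 4

We use Assouad's method. Put

$$
\bar a=\max\{a,1\},\qquad \ell=\big\lceil T^{1/(D(2\bar a-1))}\big\rceil,\qquad m=\ell^D.
$$

The assumption on $K$ gives $\ell\le N$. Pack the grid with disjoint cubic clusters of $m$ SBSs, covering at least a fraction $2^{-D}$ of it. Users of unclustered cells have zero gains. Within a cluster, $w_{ki}\ge AD^{-\alpha/2}m^{-\bar a}$. Define

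$$
c_1=\min\{1,AD^{-\alpha/2},\sigma e^{-\sigma^2}\},\qquad w=c_1m^{-\bar a},\qquad\eta=mw\le1.
$$

**Environments.** Give each clustered SBS a hidden bit $\zeta_i$. Fix $c_2\in(0,1]$, to be chosen below. For a cell $k$ in cluster $Q$:

- The indoor user has gain $A$ from SBS $k$ with probability $c_2\eta$, and zero gain otherwise.
- The outdoor user has gain $A$ from the MBS and gain $\zeta_iw$ from each SBS $i\in Q$.

All other gains are zero, so (1) holds. With $\Phi$ the standard Gaussian distribution function, write

$$
F(x)=\Phi\Big(\frac1\sigma\log\frac{Ax}\theta\Big),\qquad G(J)=F(1/J),\qquad J_Q=1+w\sum_{i\in Q}\zeta_ip_i\xi_i .
$$

The coverage probability is $c_2\eta F(p_k)$, and the non-leakage probability is $\mathbb EG(J_Q)$. For $i\in Q$, it follows that

$$
K\,\partial_if=\eta\Big(\omega c_2F'(p_i)-(1-\omega)\zeta_i\,\mathbb E\big[\xi_i|G'(J_Q)|\big]\Big).
$$

On $[p_0,1]$, $F'$ lies between two positive constants. Also $\mathbb E(J_Q-1)\le\mu=e^{\sigma^2/2}$. With probability at least $1/4$, we therefore have both $J_Q\le1+4\mu$ and $\xi_i\ge1$. So the expectation in the last display is at least a positive constant.

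Choose $c_2$ small enough. Then $K\partial_if\ge c\eta$ if $\zeta_i=0$, and $K\partial_if\le-c\eta$ if $\zeta_i=1$, throughout $[p_0,1]^K$. An optimal setting has $p_i^\zeta=1$ in the first case and $p_i^\zeta=p_0$ in the second, and

$$
f(p^\zeta)-f(p)\ge\frac{c\eta}K\sum_{i\text{ clustered}}|p_i-p_i^\zeta|. \tag{11}
$$

**Information.** Flipping $\zeta_i$ affects only $m$ outdoor reports per slot. Given the SBS shadowing factors, the log-SINR of such a report is Gaussian with variance $\sigma^2$, and its mean moves by at most $w\xi_i$. By convexity and the chain rule, the Kullback–Leibler divergence between the two histories is at most

$$
\frac{Tmw^2e^{2\sigma^2}}{2\sigma^2}\le\frac12Tm^{1-2\bar a}\le\frac12.
$$

By Pinsker's inequality, their total variation distance $d$ is at most $1/2$.

For the two values of $\zeta_i$, the expectations of $|p_i(t)-p_i^\zeta|$ sum to at least $(1-p_0)(1-d)$. Averaging (11) over uniform $\zeta$ and summing over $t$ gives an average regret of at least

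$$
c\eta T\ge cT^{\bar a/(2\bar a-1)}.
$$

This proves both statements. ∎

## Appendix E: Proof of Theorem 5

**Aggregate feedback.** Use the environments of Appendix D with $\ell=m=1$, so that $\eta=c_1$. Take the $\zeta_i$ independent and uniform.

The observed PIF takes at most $(K+1)^2$ values. The history $\mathcal H$, including the policy's random seed, therefore satisfies

$$
\sum_iI(\zeta_i;\mathcal H)\le I(\zeta;\mathcal H)\le2T\log(K+1)\le K/8.
$$

Let $d_i$ be the total variation distance between the laws of $\mathcal H$ given $\zeta_i=0$ and given $\zeta_i=1$. Pinsker's inequality gives $I(\zeta_i;\mathcal H)\ge d_i^2/2$. The average of the $d_i$ is thus at most $1/2$. As in Appendix D, (11) then gives regret at least $cT$.

**No shadowing.** We use the fact that a majority-type threshold function can be changed at a single boundary point and remain a threshold function [16].

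Form clusters as before, with side $\lceil(\log_2 8T)^{1/D}\rceil$. Their size $m$ satisfies $2^m-1\ge4T$ and $m\le C\log T$. Identify a cluster's setting with $x\in\{0,1\}^m$, where $1$ means full power, and let $|x|$ be the number of ones. Choose $w>0$ no larger than any $w_{ki}$ within a cluster, and such that $\theta(1+mw)\le A$.

With probability $1-\omega$, the indoor user of cell $k$ hears only SBS $k$, with a fixed gain in $(\theta,\min\{A,\theta/p_0\})$. It is then covered exactly when $x_k=1$. Otherwise it hears nothing.

With probability $1-\omega$, the outdoor user hears only the MBS, with gain $A$, and suffers no leakage. Otherwise it draws a uniform type $j\in\{1,\dots,m\}$. It then has gains $g_i=w$ from its cluster, and MBS gain

$$
\theta\Big(1+p_0\sum_ig_i+(1-p_0)h\Big)\le A,\qquad h=w(j-\tfrac12).
$$

Leakage occurs exactly when $\sum_ig_ix_i>h$, that is, when $|x|\ge j$. The leakage probability is $\omega|x|/m$, so the cluster's total mean performance is zero at every $x$.

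Now fix $x^*\ne0$, and modify only type $j=|x^*|$. With $\epsilon=1/(2m)$, use

$$
g_i=w(1-\epsilon x_i^*),\qquad h=w\big(j(1-\epsilon)+\epsilon/2\big)
$$

in the same formula for the MBS gain. Leakage for this type now occurs exactly when $|x|\ge j$ and $x\ne x^*$. The law of the bits changes only at $x^*$, where the cluster's total mean performance becomes $\omega(1-\omega)$. All these environments satisfy (1).

Choose $x^*$ uniformly and independently in each cluster. Until a cluster plays its $x^*$, its bits have the unmodified law. It therefore plays $x^*$ within $T$ slots with probability at most $T/(2^m-1)\le1/4$. There are at least $2^{-D}K/m$ clusters, so the average per-cell regret is at least $cT/m\ge cT/\log T$. ∎

## Appendix F: Proof of Corollary 6

Summing over dyadic shells gives $\sum_{i:\|z_i-z_k\|>R}w_{ki}\le CR^{D-\alpha}$ for $R\ge1$. By (4), we can take $R=CT^{1/(2(\alpha-D))}$ so that, for every $k$, the terms of $f_k$ involving an SBS farther than $R$ from $z_k$ have total magnitude at most $T^{-1/2}$.

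Partition space into cubes of side $2DR\sqrt T$. Under a uniformly random shift, each SBS is within $R$ of a face with probability at most $T^{-1/2}$. Fix a shift with at most $KT^{-1/2}$ such SBSs, and call all other cells *interior*. The SBSs in one cube form a group $Q$. Separation gives the stated bound on its size.

For an interior cell $k\in Q$, let $\tilde f_k$ retain only the terms supported in $Q$. Then $|f_k-\tilde f_k|\le T^{-1/2}$. Also $\tilde f_k$ takes values in $[\omega-1,\omega]$, because it is an average of $f_k$ over the other powers.

Run PCPA on $\mathcal P^Q$, using only the $K_Q$ interior cells of $Q$ and the features supported in $Q$. Thus $K_Q$ replaces $K$ in $U$, $\hat f$ and $\Lambda$. If $K_Q=0$, keep the powers constant.

All controllers use the same phase schedule, so all powers in a phase are fixed when it begins. Steps 1–4 of Appendix C therefore apply to the functions $\tilde f_k$, with

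$$
\Lambda\le\frac{|Q|}{K_Q}\log(2T).
$$

The discretization bound of Step 5 also applies. By (10), the expected loss for the sum of the $\tilde f_k$ in group $Q$ is at most $C|Q|\sqrt{\Gamma T}\log T$.

Since $\mathcal X$ is a product, these groupwise objectives can be maximized separately. Their sum, divided by $K$, differs uniformly from $f$ by at most $2T^{-1/2}$. This adds at most $4\sqrt T$ to the regret. Switching adds at most $\mathsf{sc}_{\max}\sqrt{\Gamma T}$. Step 5 now gives the claimed bound. ∎
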